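# Curved Sets of Correlated Equilibrium Values in General Sum Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgame-perfect correlated equilibrium values of a finite discounted game form a convex set, which dynamic programming approaches through a sequence of polytopes. We ask whether the limit can be curved in a way that survives perturbation of the game. It can, even with two players and a single state. For every number of players $P\ge2$, every discount factor in $(0,1)$ and every $\eta>0$, we give an open set of repeated games in which part of the Pareto frontier is both continuously differentiable and strictly convex. In these games an $\epsilon$-approximation needs $\Omega(\epsilon^{-(P-1)/(2+\eta)})$ vertices, nearly as many as for a ball. In almost all of them, no finite-memory equilibrium maximizes total value.

We use the backup operator of Murray and Gordon [1]. The closest earlier results concern pure strategies with public randomization. There, two-player value sets are always polygons [2, 3], and a three-player example has countably infinitely many extreme points [3].

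**Keywords:** Multi-agent planning, subgame perfect correlated equilibrium, repeated games, strict convexity.

## 1 INTRODUCTION

Murray and Gordon [1] compute equilibrium values by repeatedly backing up a convex set, in the tradition of Abreu, Pearce and Stacchetti [4]. They remark in passing that their system of inequalities may be infinite if the set has a curved boundary. Their practical algorithm stores only $K$ boundary points, and later algorithms also use finite approximations [5, 6].

Is a curved boundary something a planner can really meet? Every backup of a polytope is a polytope, so curvature can only appear in the limit. One might expect it to require an exact coincidence among the rewards, and to break up into corners and flat pieces once they are perturbed.

Earlier results encourage this expectation. The correlated equilibrium values of a one-shot game form a polytope. For pure strategies with public randomization, Abreu and Sannikov [2] show that a two-player repeated game with joint action set $A$ has at most $3|A|$ extreme equilibrium values. Abreu, Brooks and Sannikov [3] extend finiteness to two-player stochastic games. Their three-player counterexample still has only countably many extreme points.

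We show that the expectation is wrong when a moderator makes private recommendations. We build a game whose frontier contains a piece of a paraboloid, and prove that in every nearby game this piece has neither corners nor line segments. We know of no earlier result of this kind.

Several ingredients are borrowed. Ben-Tal and Nemirovski [7] and Yarotsky [8] generate quadratic shapes by repeating piecewise linear operations. Using overlaps to make a self-similar structure survive perturbation is the idea behind the blenders of Bonatti and Díaz [9]. Treating incentive multipliers as updates to welfare weights follows Marcet and Marimon [10].

## 2 REPEATED GAMES

A repeated game is a stochastic game with one state. It has $P$ players, a finite set of joint actions $A=A_1\times\dots\times A_P$, rewards $R:A\to\mathbb R^P$, and a discount factor $\gamma$. At each step a moderator draws a joint action and tells each player her own component. The recommended and actual joint actions then become public. We write $a_{p:\alpha'}$ for $a$ with player $p$'s action replaced by $\alpha'$.

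A *plan* over a compact convex set $W\subset\mathbb R^P$ consists of a distribution $\omega$ on $A$ and continuation values $w_a\in W$. Its value is

$$x=\sum_a\omega(a)\,[R(a)+\gamma w_a].\tag{1}$$

The plan is *rational* for a punishment vector $v$ if, for all $p$ and $\alpha\ne\alpha'$,

$$\sum_{a:\,a_p=\alpha}\omega(a)\,[R_p(a)+\gamma w_{a,p}-R_p(a_{p:\alpha'})-\gamma v_p]\ge0.\tag{2}$$

Both expressions are linear in the variables $\omega(a)$ and $\omega(a)w_a$, and we mix plans in these variables. The backup $T(W)$ is the set of values of plans over $W$ that are rational for $v_p=\min_{w\in W}w_p$.

Let $\mathbf V$ be the set of subgame-perfect correlated equilibrium values. We use the following facts from [1, Appendix A]. The operator $T$ is monotone. Starting from the cube $\mathbf V_0$ of radius $\max|R_p(a)|/(1-\gamma)$, the compact convex sets $T^i(\mathbf V_0)$ decrease to $\mathbf V$, and $T(\mathbf V)=\mathbf V$. It follows that $W\subseteq T(W)$ implies $W\subseteq\mathbf V$.

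Call a value *finitely generated* if it lies in a polytope $W$ with $W\subseteq T(W)$. This includes every value in a fixed point of the $K$-point algorithm of [1]. It also includes the value of any equilibrium with finitely many continuation values, such as one run by a deterministic finite automaton reading the history. This is what we mean by finite memory.

We write $\|\cdot\|$ for the max norm, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones.

## 3 CURVED BOUNDARIES

**Theorem 1** *Let $P\ge2$, $\gamma\in(0,1)$ and $\eta>0$. There are finite action sets, a nonempty open set $U$ of reward functions, an open interval $I\ni\gamma$, an open neighborhood $\Lambda$ of $\mathbf 1$ in $\{\lambda:\lambda_P=1\}$, and $c_0>0$ with the following property. In every game in $U\times I$, if $x,x'\in\mathbf V$ maximize the weights $\lambda,\lambda'\in\Lambda$ respectively, then*

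$$(\lambda-\lambda')\cdot(x-x')\ \ge\ c_0\,\big(\|\lambda-\lambda'\|+\|x-x'\|\big)^{2+\eta}.\tag{3}$$

*Each $\lambda\in\Lambda$ has a unique maximizer $x(\lambda)$. These maximizers form a relatively open part of the boundary of $\mathbf V$, which is a $C^1$ hypersurface containing no line segment.*

Taking $\lambda=\lambda'$ in Eq. 3 rules out flat pieces, and taking $x=x'$ rules out corners. A ball satisfies the same inequality with $\eta=0$.

**Corollary 2** *In these games, every polytope with at most $K$ vertices is at Hausdorff distance $\Omega(K^{-(2+\eta)/(P-1)})$ from $\mathbf V$.*

Every convex body in $\mathbb R^P$ is within $O(K^{-2/(P-1)})$ of a polytope with $K$ vertices [11], so the exponent is optimal up to $\eta$. The bound applies to the algorithm of [1] for any choice of directions and any number of backups. Adding a small enough amount of noise to the rewards does not remove it.

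**Corollary 3** *In each of these games, $x(\lambda)$ is finitely generated for at most countably many $\lambda\in\Lambda$. For each discount factor in $I$ and Lebesgue-almost every $R\in U$, the equilibrium value maximizing $\sum_px_p$ is not finitely generated.*

The next two sections construct the game $G_0$ at the center of $U\times I$. Appendix A contains the proofs.

## 4 A SIMPLIFIED BACKUP

We first describe the operation we want, leaving incentives aside. Put $d=P-1$. For a small $\kappa>0$, we use the coordinates

$$X(t,y)=(t,\ \kappa y-\mathbf 1\cdot t),\qquad \lambda(\tau)=(\mathbf 1+\kappa\tau,\ 1),\qquad t,\tau\in\mathbb R^d,\ y\in\mathbb R.$$

Then $\lambda(\tau)\cdot X(t,y)=\kappa(\tau\cdot t+y)$. Our paraboloid consists of the points $Y(t)=X(t,-|t|^2/2)$.

Fix a large integer $m$. Let $J=\{-4m,\dots,4m\}$ and $c=1/(2m^2)$. Let $\operatorname{clip}$ be coordinatewise projection onto $[-1,1]$, and let $\psi(s)=\int_0^s\operatorname{clip}$ be the Huber function. Counting the saturated terms and then integrating gives

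$$\sum_{j\in J}\operatorname{clip}(s-j)=2s,\qquad \sum_{j\in J}\psi(s-j)=s^2+\sum_{j\in J}\psi(j)\qquad(|s|\le4m).\tag{4}$$

Set $y_0=-cd\sum_j\psi(j)$. The simplified backup takes one vector $w_j=X(t_j,y_j)$ with $\|t_j\|\le1$ for each $j\in J$. It returns $X(t,y)$, where

$$t=\frac1{2m}\sum_jt_j,\qquad y=y_0+c\sum_j(y_j-j\,\mathbf 1\cdot t_j).\tag{5}$$

Thus $\tau\cdot t+y=y_0+c\sum_j[(m\tau-j\mathbf 1)\cdot t_j+y_j]$. If the inputs lie on the paraboloid, the best choice is $w_j=Y(u_j)$, where

$$u_j=u_j(\tau)=\operatorname{clip}(m\tau-j\mathbf 1).$$

For $\|\tau\|\le4$, Eq. 4 then gives $t=\tau$ and $\tau\cdot t+y=|\tau|^2/2$. So the output is $Y(\tau)$, and the paraboloid reproduces itself.

Two features of this operation will survive perturbation. A small change in $\tau$ is magnified $m$ times in the unclipped coordinates of the inputs. And the intervals $|m\tau_p-j|<1$ overlap, so every coordinate is always unclipped in some input.

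## 5 THE GAME

We now make the constraints (2) carry out Eq. 5. Let $\nu=1-\gamma$ and $k=1+\nu$, so that $\gamma k<1$. Define

$$\rho=\frac{c}{\gamma k},\qquad \rho_*=\frac{1-|J|\rho}{2},\qquad \rho_{jp}=\frac{\rho_*}{d|J|}\quad(j\in J,\ p\le d).$$

Since $|J|\rho\to0$ as $m\to\infty$, we can fix $m>2$ with

$$d|J|\rho<\nu^2\rho_*,\qquad (m/2)^{2+\eta}\ge4m^2.\tag{6}$$

In particular, $\rho_*>0$ and $c|J|<1$. We then take constants $L$, $N$ and $M$ sufficiently large, in that order. Put $\kappa=L^{-2}$, $Z=2d|J|$, and

$$b=(L/d,\dots,L/d,-L)-\mathbf 1,\qquad b'=(-L/d,\dots,-L/d,L)-\mathbf 1.$$

### 5.1 Joint actions

Write $(r;s)$ for the joint action in which players $1,\dots,d$ all play the *row* $r$ and player $P$ plays the *column* $s$. We name three kinds of joint action.

- The *carriers* are $a_j=(j;*)$ for $j\in J$. Their continuation values $w_j$ will be the inputs to Eq. 5.
- The *meters* come in pairs. For $j\in J$ and $p\le d$, pair $jp$ consists of $a_{jp}^\pm=(j;(j,p,\pm))$. Pair $*$ consists of $a_*^\pm=(\pm;*)$. Their intended continuation values are $b^{(jp)}=b$ and $b^{(*)}=b'$.
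- The *anchors* are $(B;B)$, $(B';B')$ and $(O;O)$.

Each player has the actions appearing in this list, together with the test actions of Sec. 5.3. All unnamed joint actions are *junk*.

For a vector $\omega$ supported on carriers and meters, and for each pair $i$, define

$$n_j=\frac{\omega(a_j)}\rho,\qquad n_i=\frac{\omega(a_i^+)+\omega(a_i^-)}{\rho_i},\qquad z_i=\frac{\omega(a_i^+)-\omega(a_i^-)}{\rho_i}.$$

The *imbalances* are $E_{jp}=n_j-n_{jp}$ for $p\le d$, and $E_{jP}=n_j-n_*$. They are a basis for the linear forms in $n$ that vanish at $n\equiv1$. A probability distribution has no imbalances exactly when $n\equiv1$. We write $z_j=(z_{j1},\dots,z_{jd})$ and $E_j=(E_{j1},\dots,E_{jP})$.

### 5.2 Rewards

The rewards at carriers and meters are defined by the following identity, which is linear in $\omega$:

$$\begin{aligned}\sum_a\omega(a)R(a)={}&\gamma\,\omega(\text{meters})\,\mathbf 1+n_*X(0,y_0)+\nu\gamma\rho\Big(\sum_jz_j,\ Zz_*\Big)\\&+c\sum_jX\big((m-1)z_j,\ -j\,\mathbf 1\cdot z_j\big)-\gamma\rho L\sum_jE_j.\end{aligned}\tag{7}$$

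In particular $R(a_j)=-\gamma L\mathbf 1$. Set $R(B;B)=\nu b$ and $R(B';B')=\nu b'$. A player who plays $O$ receives $-\nu N$ whatever the others do. This will make the punishment vector $-N\mathbf 1$.

### 5.3 Enforcing Eq. 5

Define

$$S_{jp}=\gamma\rho\,(n_jw_{j,p}-z_{jp}+LE_{jp})+\gamma\sum_{\text{meters }a\text{ in row }j}\omega(a)(w_{a,p}-b_p),$$

$$S_*=\gamma\rho\Big(\sum_jn_jw_{j,P}-Zz_*+L\sum_jE_{jP}\Big)+\gamma\sum_{a=a_*^\pm}\omega(a)(w_{a,P}-b'_P).$$

The *tests* are the inequalities

$$\begin{aligned}&S_{jp}\ge0,\quad S_{jp}+\gamma\rho L^2E_{jp}\ge0&&\text{for player }p\le d\text{ and recommendation }j,\\&S_*\ge0,\quad S_*+\gamma\rho L^2E_{jP}\ge0\ \ (j\in J)&&\text{for player }P\text{ and recommendation }*.\end{aligned}\tag{8}$$

A test for player $p$ and recommendation $\alpha$ has the form $\sum_a\omega(a)(\gamma w_{a,p}-g(a))\ge0$, summed over the carriers and meters with $a_p=\alpha$. For each test, give $p$ a new action $\alpha'$, and for those $a$ set

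$$R_p(a_{p:\alpha'})=R_p(a)+g(a)+\gamma N.$$

When $v=-N\mathbf 1$ and $\omega$ is supported on carriers and meters, constraint (2) for $(p,\alpha,\alpha')$ is exactly this test. We also call these triples tests in nearby games.

Every reward not yet specified is $-M$. This completes $G_0$.

### 5.4 Putting it together

Consider a plan supported on carriers and meters, with the intended continuations at the meters. All its tests are tight exactly when

$$n\equiv1,\qquad z_j=t_j,\qquad Zz_*=\sum_jw_{j,P},\tag{9}$$

where $w_j=X(t_j,y_j)$. These equations define a probability distribution whenever $\|t_j\|\le1$ and $\|w_j\|\le2d$ for all $j$.

Under Eq. 9, the meters' continuations cancel the first term of Eq. 7. The carriers' continuations and the third term add up to $c\sum_jw_j$. The value of the plan is therefore given by Eq. 5.

The *model plan* for $\tau$ is the plan of this form with $w_j=Y(u_j(\tau))$. Its value is $Y(\tau)$, and it has $|z_*|<1$.

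## 6 CONCLUSION

With private recommendations, a finite repeated game can have a smooth, strictly convex stretch of Pareto frontier that persists under all small changes to its rewards and discount factor. A genericity assumption therefore cannot give polytopes, finite-memory optima, or a better worst-case exponent for the number of stored points.

Our games have many actions, more as $\eta\to0$, and our open sets are small. We have not determined how common curvature is among small games, or whether Eq. 3 can hold with $\eta=0$ on an open set.

## A Proofs

The argument has five steps.

**Anchors** The anchors fix the punishments and the meters' continuations, and only the tests can bind.

**Multipliers** The model plan has an explicit certificate of optimality.

**Coarse shape** In nearby games, the frontier is uniformly close to the paraboloid.

**Optimal plans** In nearby games, optimal plans and multipliers are close to the model ones.

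**Magnification** Close frontier points have continuation values that are much farther apart. This carries the coarse shape down to every scale.

Below, $G$ is a game near $G_0$, with discount factor $\tilde\gamma$, value set $\mathbf V$ and punishments $v_p=\min_{x\in\mathbf V}x_p$. Its anchor rewards divided by $1-\tilde\gamma$ are $\tilde b$, $\tilde b'$ and $\tilde o$. The intended continuations at its meters are $\tilde b$ and $\tilde b'$.

In Secs. A.1 and A.2, $O(\cdot)$ refers to $L\to\infty$ with $m$ fixed. Throughout, $o(1)$ refers to $G\to G_0$ with all constants fixed, uniformly in $\tau$.

### A.1 Anchors

Call a plan *tame* if it is supported on carriers and meters, has $\|w_j\|\le2d$ for all $j$, and uses the intended continuation at every meter of positive probability.

**Lemma 1** *For $L$, $N$, $M$ large and $G$ close enough to $G_0$:*

*(a) $\tilde b,\tilde b',\tilde o\in\mathbf V$, and $v=-N\mathbf 1+o(1)$.*

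*(b) Over $\operatorname{conv}R(A)/(1-\tilde\gamma)$, which contains $\mathbf V$, the point $\tilde b$ uniquely maximizes every weight within $10\kappa$ of $(k,\dots,k,1)$. The same holds for $\tilde b'$ and $(1,\dots,1,k)$.*

*(c) For punishments $v$ or $\tilde o$, a tame plan satisfies every constraint (2) that is not a test.*

*(d) The plan that is uniform on the carriers, with $w_j=(\tilde b+\tilde b')/2$, is tame. For either punishment vector, it satisfies all tests with slack bounded away from zero.*

PROOF: (a) In $G_0$, a deviation from $(B;B)$ or $(B';B')$ earns $-\nu N$ or $-M$, and a deviation from $(O;O)$ earns $-M$. So the anchors are strict Nash equilibria of the stage game, and remain so in $G$. Repeating them gives the three values, and hence $v\le\tilde o$.

Conversely, sum Eq. 2 over $\alpha$ with $\alpha'=O$; the inequality for $\alpha=O$ holds trivially. This gives $x_p\ge\min_aR_p(a_{p:O})+\tilde\gamma v_p$ for all $x\in\mathbf V$. Hence $v_p\ge-N-o(1)$.

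(b) It suffices to prove strict inequalities in $G_0$. For the weights $\lambda$ in question, the claimed anchor has $\lambda\cdot R=\nu^2L+O(1)$. The other anchors and the carriers have $\lambda\cdot R<0$.

A meter's reward is $O(1)$, apart from a nonnegative term of at most $\gamma Ld|J|\rho/\rho_*$ in one coordinate. By Eq. 6, it has $\lambda\cdot R\le\gamma k\nu^2L+O(1)$, which is smaller for large $L$.

Finally, every junk action gives some player $-M$. A player avoids $-M$ there only by playing $O$, or by playing a test action against opponents who follow a carrier or meter. In the second case the opponents receive $-M$, and the first case cannot apply to everyone. Rewards are bounded above independently of $M$, so junk loses for large $M$.

(c) We compare terms one joint action at a time, in $G_0$. At a carrier or meter $a$, compliance is worth $R_p(a)+\gamma w_{a,p}\ge-\gamma L-O(1)$. We claim that any deviation other than a test for $(p,a_p)$ is worth at most $-2\gamma L$.

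For large $N$ this is clear, unless the deviation is a test action for another recommendation and earns one of the rewards set in Sec. 5.3. In that case it is worth $R_p(a')+g(a')$, where $a'$ appears in that test and differs from $a$ only in player $p$'s action. Each meter in a test of a player $p\le d$ has a column of its own. Each meter in a test of player $P$ has a row of its own. So $a'$ is a carrier, for which $R_p(a')=-\gamma L$ and $g(a')\le-\gamma L$. This proves the claim, and the strict comparison persists in $G$.

(d) In $G_0$ this plan has $w_j=-\mathbf 1$ and $E_{jp}=n_j>0$. All tests are strict once $L>1$, and they remain so in $G$. □

### A.2 Multipliers

Consider plans over a set $W$ with support function $h(\lambda)=\max_{w\in W}\lambda\cdot w$. Attach a multiplier $\mu_e\ge0$ to each test $e=(p,\alpha,\alpha')$. Say that $e$ *applies* at $a$ if $a_p=\alpha$.

Given weights $\lambda$, form $\lambda_a$ by adding $\mu_e$ to coordinate $p$ for every test that applies at $a$. Define

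$$\ell(a)=\lambda\cdot R(a)+\tilde\gamma h(\lambda_a)+\sum_{e\text{ applies at }a}\mu_e\,[R_p(a)-R_p(a_{p:\alpha'})-\tilde\gamma v_p].$$

If $s_e$ denotes the left side of Eq. 2, every plan satisfies

$$\lambda\cdot x=\sum_a\omega(a)\ell(a)-\sum_e\mu_es_e-\tilde\gamma\sum_a\omega(a)\,[h(\lambda_a)-\lambda_a\cdot w_a].\tag{10}$$

So a plan that passes the tests has $\lambda\cdot x\le\max_a\ell(a)$. Equality holds exactly when the plan and multipliers are *complementary*: tests with positive multipliers are tight, and every $a$ in the support maximizes $\ell$ and has $w_a$ maximizing $\lambda_a$.

Let $\sigma_{jp}$ and $\sigma_*$ be the total multipliers on the tests containing $S_{jp}$ and $S_*$. For $p\le P$, let $\theta_{jp}$ be the multiplier on the test containing $L^2E_{jp}$. These numbers determine $\mu$.

For $\lambda=\lambda(\tau)$ with $\|\tau\|\le3$, the *model totals* are

$$\sigma_*=\nu,\qquad\sigma_{jp}=k(1+\kappa u_{jp})-(1+\kappa\tau_p)=\nu+O(\kappa).$$

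They give $\lambda_{a_j}=k\lambda(u_j)$. They also put the weights at each meter within $3\kappa$ of the appropriate vector in Lemma 1(b).

Let $\ell^0(a)$ be $\ell(a)$ computed in $G_0$ with $v=-N\mathbf 1$, and with $h(\lambda_a)$ replaced by the following:

- $k\kappa|u_j|^2/2$ at the carrier $a_j$;
- $\lambda_a\cdot b^{(i)}$ at a meter of pair $i$;
- $h^0:=\kappa|\tau|^2/2$ at an anchor;
- the upper bound $3P\max_{a,p}R_p(a)/\nu$ at junk.

Put $r_{jp}=m\tau_p-j-u_{jp}$.

**Lemma 2** *There are positive model multipliers, continuous in $\tau$ and having the model totals, such that every $\omega$ on the carriers and meters satisfies*

$$\sum_a\omega(a)(\ell^0(a)-h^0)=-c\kappa\sum_{j,\,p\le d}\big(|r_{jp}|\,n_{jp}-r_{jp}z_{jp}\big).\tag{11}$$

*At all other joint actions, $\ell^0(a)<h^0$. In particular, $\max_a\ell^0(a)=h^0$.*

PROOF: The sum $\sum\omega(a)\ell^0(a)$ equals $\lambda\cdot x+\sum\mu_es_e$, evaluated at $w_j=Y(u_j)$ and the intended meter continuations. Expand it using Eqs. 7 and 8. The coefficient of $z_*$ is

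$$\gamma\rho Z(\nu-\sigma_*),\tag{12}$$

which is zero. The coefficient of $z_{jp}$ is

$$\gamma\rho(\nu\lambda_p-\sigma_{jp})+c\kappa\big((m-1)\tau_p-j\big)=c\kappa\,(m\tau_p-j-u_{jp}).\tag{13}$$

With $\sigma_{jP}=\sigma_*$, the remaining terms are

$$\Phi(n)+\gamma\rho\sum_{j,\,p\le P}\big[L(\sigma_{jp}-\lambda_p)+L^2\theta_{jp}\big]E_{jp}.$$

Here $\Phi$ is linear. Its coefficients are $O(1)$, because $\lambda\cdot b$ and $\lambda\cdot b'$ are $O(1)$. Its value at $n\equiv1$ is $\kappa(y_0+c\sum_j|u_j|^2/2)$.

Since $\psi(m\tau_p-j)=u_{jp}^2/2+|r_{jp}|$, Eq. 4 shows that the form

$$\Phi(n)+c\kappa\sum|r_{jp}|\,n_{jp}-h^0\sum_a\omega(a)$$

vanishes at $n\equiv1$. It therefore equals $\gamma\rho\sum\phi_{jp}E_{jp}$, with $\phi_{jp}=O(1)$ continuous in $\tau$. Choosing $L^2\theta_{jp}=L(\lambda_p-\sigma_{jp})-\phi_{jp}$ gives Eq. 11.

These multipliers are $\theta_{jp}=\gamma/L+O(L^{-2})$, and the remaining ones are $\nu+O(1/L)$. All are positive for large $L$, and none depends on $N$ or $M$.

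At an anchor no test applies and $\lambda\cdot R<0$, so $\ell^0<\gamma h^0\le h^0$. At junk, a player to whom a test applies receives $-M$, so her bracket in $\ell^0$ is at most $\gamma N$. Also $\lambda\cdot R\to-\infty$ as $M\to\infty$. Hence $\ell^0<0$ at junk for large $M$. □

All constants are now fixed.

### A.3 Coarse shape

Let $h$ be the support function of $\mathbf V$, and put

$$H(\tau)=h(\lambda(\tau))/\kappa=\max\{\tau\cdot t+y: X(t,y)\in\mathbf V\}.$$

**Lemma 3** *We have $H(\tau)=|\tau|^2/2+o(1)$ for $\|\tau\|\le3$. For $\|\tau\|\le2$, every maximizer $X(t,y)$ of $\lambda(\tau)$ over $\mathbf V$ has $t=\tau+o(1)$.*

PROOF: *Upper bound.* Let $\beta\ge0$ be the least number such that $H(\tau)\le|\tau|^2/2+\beta$ for all $\|\tau\|\le3$. Use the model multipliers in $G$. By Lemma 1(a,b), every $a$ has $\ell(a)\le\ell^0(a)+\tilde\gamma k\kappa\beta+o(1)$. Since $\mathbf V=T(\mathbf V)$, Eq. 10 and Lemma 2 give $\beta\le\tilde\gamma k\beta+o(1)$. As $\gamma k<1$, we get $\beta=o(1)$.

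*Lower bound.* Fix a small $\epsilon>0$. Write $Y_\epsilon(\tau)=X(\tau,-|\tau|^2/2-\epsilon)$, and let $F=\{Y_\epsilon(\tau):\|\tau\|\le3\}$.

Given $\tau$, put $\tau'=\tau+\zeta\mathbf 1$. In $G_0$, take the plan of Eq. 9 with $w_j=Y_\epsilon(u_j(\tau'))\in F$. Its value is $Y_{c|J|\epsilon}(\tau')$. This exceeds $Y_\epsilon(\tau)$ by $\zeta$ in each of the first $d$ coordinates. In the last coordinate, the excess tends to $\kappa(1-c|J|)\epsilon>0$ as $\zeta\to0$. Fix $\zeta>0$ small enough that all excesses are positive, uniformly in $\tau$.

Mix in a small amount of the plan from Lemma 1(d). The result is tame, passes every test strictly, and still strictly dominates $Y_\epsilon(\tau)$, all uniformly in $\tau$. So for $G$ close enough to $G_0$, every point of $F$ is dominated by the value of a plan over $\operatorname{conv}(F\cup\{\tilde b,\tilde b'\})$ that is rational for $\tilde o$.

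We show by induction that every point of $F$ is dominated by a point of $T^i(\mathbf V_0)$. This holds for $i=0$. For the inductive step, note that $T^i(\mathbf V_0)$ is convex and contains $\tilde b$, $\tilde b'$ and $\tilde o$. Replace the continuations in the plan above by dominating points of this set, and replace $\tilde o$ by the set's own punishment vector, which is no larger. Neither change lowers the value or violates Eq. 2, so the induction goes through.

By compactness, every point of $F$ is dominated by a point of $\mathbf V$. The weights $\lambda(\tau)$ are positive, so $H(\tau)\ge|\tau|^2/2-\epsilon$.

*Maximizers.* The vector $t$ is a subgradient of $H$ at $\tau$. Thus $t\cdot q\le H(\tau+q)-H(\tau)=\tau\cdot q+|q|^2/2+o(1)$ for all $\|q\|\le1$. This forces $t=\tau+o(1)$. □

### A.4 Optimal plans

**Lemma 4** *Let $G$ be close enough to $G_0$, and let $\|\tau\|\le2$. Every rational plan over $\mathbf V$ that maximizes $\lambda(\tau)\cdot x$ is tame and has all tests tight. Its $\omega$ and $w_j$ are within $o(1)$ of those of the model plan. It is complementary to multipliers within $o(1)$ of the model multipliers.*

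PROOF: Consider the relaxed problem in which only the tests are imposed. This is a compact convex program, and Lemma 1(d) gives a uniform Slater point. So optimal multipliers exist and are uniformly bounded, and every optimal plan is complementary to every optimal multiplier vector.

Take any sequence $G\to G_0$, with directions, optimal plans and optimal multipliers. Pass to a subsequence along which these converge, and along which $\mathbf V$ converges in Hausdorff distance to a set $W$. The limiting plan and multipliers are complementary. Hence they are optimal for the relaxed problem in $G_0$ over $W$, with punishments $-N\mathbf 1$.

By Lemma 3, the support function of $W$ at $\lambda(u)$ is $\kappa|u|^2/2$ for $\|u\|\le3$. Differentiating shows that $Y(u)$ belongs to $W$ and is the unique maximizer of $\lambda(u)$, for $\|u\|\le2$. The set $W$ also contains $b$ and $b'$, and Lemma 1(b) applies to it. So by Lemma 2, the model plan and model multipliers are also optimal for the limiting problem. We now identify the two limits.

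*The limiting plan is complementary to the model multipliers.* It is therefore supported on carriers and meters, and has all tests tight. Subtracting tests gives $E=0$, so $n\equiv1$. Uniqueness of maximizers gives $w_j=Y(u_j)$ and the intended continuations at meters of positive probability. By Eq. 9 it is the model plan.

*The limiting multipliers are complementary to the model plan.* The point $Y(u_j)$ maximizes $\lambda_{a_j}$ over a set containing the surrounding piece of paraboloid. So $\lambda_{a_j}$ is proportional to $\lambda(u_j)$. Both meters $a_*^\pm$ have positive probability, so Eq. 12 gives $\sigma_*=\nu$. Thus all totals are the model totals.

On carriers and meters, $\ell-\ell^0$ is now the coefficient vector of $\gamma\rho L^2\sum(\theta_{jp}-\theta^0_{jp})E_{jp}$, where $\theta^0$ denotes the model values. It vanishes at every carrier and at one meter or more of every pair. The pairs $jp$ give $\theta_{jp}=\theta^0_{jp}$ for $p\le d$, and the carriers then give this for $p=P$.

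Since the sequence was arbitrary, relaxed optima and their multipliers converge uniformly to the model ones. For $G$ near $G_0$ the multipliers are therefore positive, and all tests are tight. Anchors and junk do not maximize $\ell$, so they have probability zero. Lemma 1(b) fixes the meters' continuations.

Thus every relaxed optimum is tame, and by Lemma 1(c) it is rational. The relaxed and original problems consequently have the same optimal plans. □

### A.5 Magnification

A *contact* is a pair $\xi=(\tau,x)$ in which $\|\tau\|\le2$ and $x=X(t,y)$ maximizes $\lambda(\tau)$ over $\mathbf V$. For two contacts, define

$$\Delta(\xi,\xi')=\max(\|\tau-\tau'\|,\|t-t'\|),\qquad\Gamma(\xi,\xi')=(\tau-\tau')\cdot(t-t').$$

Optimality gives $\tau'\cdot(t-t')\le y'-y\le\tau\cdot(t-t')$. Hence $\Gamma\ge0$, and

$$|y-y'|\le2d\,\|t-t'\|.\tag{14}$$

Choose any rational plan over $\mathbf V$ with value $x$, and multipliers as in Lemma 4. Write $\lambda_{a_j}=(1+\sigma_*)\lambda(\tau_j)$ and $w_j=X(t_j,y_j)$. Then $\tau_j=u_j(\tau)+o(1)$, so $\xi_j=(\tau_j,w_j)$ is again a contact. We call it the $j$th *child* of $\xi$.

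**Lemma 5** *For $G$ close enough to $G_0$, any two contacts and any such choices of children satisfy:*

*(a) $\Gamma(\xi,\xi')\ge\Gamma(\xi_j,\xi_j')/(4m^2)$ for every $j$.*

*(b) If $\Delta(\xi,\xi')\le1/(4m)$, then $\Delta(\xi_j,\xi'_j)\ge(m/2)\,\Delta(\xi,\xi')$ for some $j$.*

PROOF: (a) Apply Eq. 10 to the plan for $\xi'$ and the multipliers for $\xi$. Since $\max_a\ell(a)=\lambda(\tau)\cdot x$, we get

$$\lambda(\tau)\cdot(x-x')\ge\tilde\gamma\,\omega'(a_j)(1+\sigma_*)\ \lambda(\tau_j)\cdot(w_j-w_j').$$

The last inner product is nonnegative. Its coefficient is $\gamma\rho k+o(1)=c+o(1)\ge1/(4m^2)$. Add the same inequality with the contacts exchanged, and divide by $\kappa$.

(b) Write $\Delta=\Delta(\xi,\xi')$ and $D=\max_j\Delta(\xi_j,\xi_j')$. Let $\delta$ denote the difference between corresponding quantities for the two contacts.

We use one observation twice. Suppose a square linear system has coefficients that are polynomials of bounded degree in some parameters, and these polynomials converge as $G\to G_0$. Suppose the limiting system is invertible throughout a compact box of parameters. Then, by Cramer's rule, the solution converges on the box together with its first derivatives. So it differs from the limiting solution by a function with Lipschitz constant $o(1)$.

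*Values.* The tight tests and $\sum\omega(a)=1$ are $(2d+1)|J|+2$ linear equations for the same number of probabilities. The parameters are the $w_j$. In $G_0$ the unique solution is Eq. 9, for all parameter values. By Eq. 14, $\|\delta w_j\|$ is at most a constant times $D$. The observation and Eq. 5 give

$$\delta n_{jp}=o(1)D,\qquad\delta z_{jp}=\delta t_{j,p}+o(1)D,\qquad\delta t=\frac1{2m}\sum_j\delta t_j+o(1)D.$$

Fix $p\le d$. If $|m\tau_p-j|\ge3/2$, then $r_{jp}$ has the same sign at $\tau$ and $\tau'$, and has absolute value at least $1/4$ at both. By Eq. 11 and Lemma 4, the same meter of pair $jp$ fails to maximize $\ell$ for both contacts. It has probability zero in both plans. So $\delta z_{jp}=\pm\delta n_{jp}$, and hence $\delta t_{j,p}=o(1)D$. At most three indices $j$ remain, so

$$\|\delta t\|\le\Big(\frac3{2m}+o(1)\Big)D.\tag{15}$$

*Weights.* We have $|\delta u_{jp}|\le1/4$, so each pair $jp$ contains a meter with positive probability in both plans. Select one from each pair. Both contacts satisfy $\ell(a)=h(\lambda(\tau))$, each with its own $\tau$, at the selected meters, the carriers and both meters $a_*^\pm$. In these equations substitute

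$$\sigma_{jp}=(1+\sigma_*)(1+\kappa\tau_{j,p})-(1+\kappa\tau_p),\qquad h(\lambda_{a_j})=(1+\sigma_*)\kappa H(\tau_j),$$

and use Lemma 1(b) to evaluate $h$ at the meters. We obtain $P|J|+2$ linear equations in the unknowns $\theta_{jp}$, $\sigma_*$ and $\bar h=h(\lambda(\tau))$. The parameters are $\tau$, the $\tau_j$ and the numbers $H(\tau_j)$. Since $H$ is uniformly Lipschitz, the parameters of the two contacts differ by at most a constant times $\Delta+D$.

In $G_0$ this system is invertible for all parameter values. To see this, consider its homogeneous version. The two equations for $a_*^\pm$ force $\sigma_*=0$, by Eq. 12. The equations then say that $\gamma\rho L^2\sum\theta_{jp}E_{jp}-\bar h\sum_a\omega(a)$ vanishes as a form in $n$. Evaluating at $n\equiv1$ gives $\bar h=0$, and then $\theta=0$.

The solution in $G_0$ has $\sigma_*=\nu$. So by the calculation in Eq. 13, it satisfies

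$$\ell(a_{jp}^+)-\ell(a_{jp}^-)=\frac{2c\kappa}{\rho_{jp}}\,(m\tau_p-j-\tau_{j,p}).$$

In $G$, this holds up to a function of the parameters with Lipschitz constant $o(1)$.

For each $p\le d$, choose $j\in J$ with $|m\tau_p-j|\le1/2$. Then $|m\tau'_p-j|\le3/4$, so both meters of pair $jp$ have positive probability in both plans. The left side above therefore vanishes for both contacts. Subtracting gives $m\,\delta\tau_p=\delta\tau_{j,p}+o(1)(\Delta+D)$, and so

$$\|\delta\tau\|\le D/m+o(1)(\Delta+D).\tag{16}$$

Eqs. 15 and 16 give $\Delta\le2D/m$ for $G$ close enough to $G_0$. □

### A.6 The theorem and its corollaries

Choose a neighborhood $U\times I$ of $G_0$ on which the lemmas hold, and let $\Lambda=\{\lambda(\tau):\|\tau\|<2\}$. By Lemma 3, we may shrink $U\times I$ so that all pairs of contacts have $\Delta\le5$, and those with $\Delta>1/(4m)$ have $\Gamma\ge\Delta^2/2$.

PROOF OF THEOREM 1: Take two contacts with $0<\Delta\le1/(4m)$, and replace them by the children given by Lemma 5(b). This multiplies $\Delta$ by at least $m/2>1$, and multiplies $\Gamma$ by at most $4m^2$. By Eq. 6, the ratio $\Gamma/\Delta^{2+\eta}$ does not increase. After finitely many replacements we reach $\Delta>1/(4m)$, where the ratio is at least $5^{-\eta}/2$. So all pairs of contacts satisfy

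$$\Gamma\ge\tfrac12\,5^{-\eta}\Delta^{2+\eta}.\tag{17}$$

The left side of Eq. 3 is $\kappa\Gamma$. By Eq. 14, $\|\lambda-\lambda'\|+\|x-x'\|$ is at most a constant times $\Delta$. This proves Eq. 3 and the uniqueness of maximizers.

It follows that $H$ is differentiable on $(-2,2)^d$, and that its gradient $t(\tau)$ is continuous and injective. By invariance of domain, the image $\Omega$ of the gradient is open.

Over $\Omega$, the maximizers form the graph of the concave function $f(t)=\max\{y:X(t,y)\in\mathbf V\}$. The supergradients of $f$ at $t(\tau)$ form a convex set containing $-\tau$. By Eq. 17, this set contains no other point near $-\tau$, so it is a singleton. Thus $f$ is differentiable, and hence $C^1$, on $\Omega$.

Every point of the graph is the unique maximizer of some weight, so the graph contains no segment. In particular $\mathbf V$ has interior, and the graph over the open set $\Omega$ is relatively open in its boundary. □

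PROOF OF COROLLARY 2: Let a polytope with at most $K$ vertices be within $\epsilon$ of $\mathbf V$. Choose a grid of more than $K$ points in $[-1,1]^d$, with spacing at least $K^{-1/d}$. For two grid points $\bar\tau\pm q$, the weights $\lambda(\bar\tau\pm q)$ are maximized at the same vertex. The polytope's support function is affine between them, so

$$H(\bar\tau+q)+H(\bar\tau-q)-2H(\bar\tau)\le C\epsilon$$

for a constant $C$. The left side equals $\int_0^1q\cdot[t(\bar\tau+sq)-t(\bar\tau-sq)]\,ds$. By Eq. 17, this is at least a positive constant times $\|q\|^{2+\eta}$. Finally, $\|q\|\ge K^{-1/d}/2$. □

PROOF OF COROLLARY 3: Suppose the value of a contact lies in a polytope $W\subseteq T(W)$. Then $W\subseteq\mathbf V$, and a plan over $W$ generating this value is also rational for the punishments of $\mathbf V$. So the contact has children with values in $W$.

Values of contacts are extreme points of $\mathbf V$, so those in $W$ are vertices of $W$. By Eq. 17, a contact is determined by its value. Our contact is therefore the root of a finite set of contacts equipped with a child map for each $j\in J$.

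Partition the bounded range of $(\tau,t)$ into finitely many cells of diameter at most $1/(4m)$, and label each contact by its cell. Up to isomorphism, there are only countably many finite rooted labelled sets with child maps.

Suppose two of them are isomorphic, and choose corresponding contacts at the greatest distance $\Delta$. Their labels agree, so $\Delta\le1/(4m)$. Lemma 5(b) gives corresponding children at distance at least $(m/2)\Delta$, which forces $\Delta=0$. So the isomorphism type determines the root. This proves the first claim.

Now fix the discount factor. Let $\mathcal N\subseteq U$ be the set of rewards for which $x(\mathbf 1)$ is finitely generated. This set is Borel. Indeed, the optimal total value is the limit of the semialgebraic functions $R\mapsto\max\{\mathbf 1\cdot x:x\in T^i(\mathbf V_0)\}$. And for each $K$, it is a semialgebraic condition that some $K$-point polytope $W\subseteq T(W)$ attains a given total.

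Write $\lambda\circ R$ for the rewards obtained by multiplying $R_p$ by $\lambda_p$ for each $p$. This rescaling commutes with the backup. So if $\lambda\circ R\in\mathcal N$, then $x(\lambda)$ is finitely generated in the game $R$. For each $R\in U$, this happens for only countably many $\lambda\in\Lambda$.

By Fubini's theorem, $\mathcal N\cap(\lambda\circ U)$ is null for almost every $\lambda\in\Lambda$. Choose a sequence of such $\lambda$ tending to $\mathbf 1$. Since $U$ is open, the corresponding sets $\lambda\circ U$ cover it. Hence $\mathcal N$ is null. □
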